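# The Entropy Threshold of Sequential Nyström Sub-sampling: An Ornstein–Weiss Theorem for Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to exponential order, how many Nyström centers a time series needs when the inputs are windows of growing length $d$ and the kernel is a product kernel, such as the Gaussian. The answer is $e^{dh}$, where $h$ is the von Neumann entropy rate of the kernel integral operators. For every stationary ergodic series with a logarithmic moment, the number of consecutive past windows needed to reconstruct the current one in feature space is almost surely $e^{dh+o(d)}$. No mixing is assumed, and the return time theorem of Ornstein and Weiss is a special case. The same exponent governs the effective rank of the kernel matrix. Under $\tau$-mixing of any algebraic order, it is also the threshold for Nyström regularization with sequential sub-sampling, and no other choice of centers from the inputs has a smaller one. For the usual kernels, every dependent series has a strictly smaller exponent than the i.i.d. series with the same marginal.

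## 1 Introduction

Kernel methods forecast a time series by comparing its current window with earlier ones. Nyström regularization (Williams and Seeger, 2000; Rudi et al., 2015) makes this affordable by keeping only $m$ of the $n$ windows as centers. Sun et al. (2021) proposed taking these centers consecutively, and proved learning rates for this *sequential sub-sampling* under $\tau$-mixing.

Their proposal rests on an observation: dependence lowers the effective rank of the kernel matrix, so a time series should need fewer centers than independent data. They support it with experiments. Their theorems do not show it, since the number of centers they require is never below its value for independent data. This leaves three questions. What determines the effective rank of a time series? Does dependence always lower it? Can a block of consecutive, heavily overlapping windows realize the saving?

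For windows of length one, the ergodic theorem shows that two series with the same marginal have the same limiting spectrum. The effect of dependence therefore has to be sought in longer windows. We let the window length $d$ grow and answer all three questions in terms of one number, the *kernel entropy rate* $h$.

- **Recurrence.** Almost surely, the current window is nearly orthogonal to every ridge fit by the last $e^{d(h-\epsilon)}$ windows, and is nearly reproduced by the last $e^{d(h+\epsilon)}$ windows. This is our main theorem.
- **Sub-sampling.** The effective rank of the kernel matrix is $\min\{n,e^{dh}\}$ to exponential order. Under weak $\tau$-mixing, any block of $e^{d(h+\epsilon)}$ consecutive centers succeeds, while every set of $e^{d(h-\epsilon)}$ centers fails.
- **Dependence.** Among series with a given marginal, the i.i.d. series is the unique maximizer of $h$ for the usual kernels. Thus dependence saves an exponential factor. Moreover, $h$ never exceeds the Kolmogorov–Sinai entropy.

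Section 2 introduces the algorithm and the kernel entropy rate. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 works out examples. Section 6 contains the proofs.

## 2 Time Series Forecasting with Long Windows

### 2.1 Windows and product kernels

Let $(X_t)_{t\in\mathbb Z}$ be a stationary series in $\mathbb R^p$. Its window of length $d$ is $x_t=(X_{t-d+1},\dots,X_t)$, with law $\rho_d$. Let $k$ be a real positive definite kernel on $\mathbb R^p$ with $k(z,z)=1$ and feature map $\phi(z)=k(z,\cdot)$. On windows we use
$$
K_d(x,x')=\prod_{i=1}^d k(z_i,z_i'),\qquad \Phi(x)=\phi(z_1)\otimes\dots\otimes\phi(z_d),\qquad x=(z_1,\dots,z_d).
$$
The Gaussian kernel $\exp(-|x-x'|^2/2b^2)$ has this form. We write $\Phi_t=\Phi(x_t)$, a unit vector. The kernel matrix $\mathbb K=(K_d(x_s,x_t))_{s,t=1}^n$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$, which sum to $n$.

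For statements about forecasting, the series is the input of a nonlinear system
$$
y_t=f(x_t)+\varepsilon_t. \tag{1}
$$
Here $f$ is a centered Gaussian process with covariance $K_d$, the $\varepsilon_t$ are i.i.d. $N(0,\nu^2)$ with $\nu>0$, and $f$, $(\varepsilon_t)$, $(X_t)$ are independent. The zero forecast of $f(x_t)$ has mean squared error $1$.

### 2.2 Nyström regularization with sequential sub-sampling

For $J\subset\{1,\dots,n\}$ with $|J|=m$, let $P_J$ be the projection onto $\mathcal H_J=\operatorname{span}\{\Phi_s:s\in J\}$. The Nyström approximation $\mathbb K_J$ is the Gram matrix of the vectors $P_J\Phi_t$. Its relative error is
$$
\mathcal E_J=\frac1n\operatorname{tr}(\mathbb K-\mathbb K_J)=\frac1n\sum_{t=1}^n\|(I-P_J)\Phi_t\|^2 .
$$
For $\lambda>0$, the Nyström estimators and their one-step forecasting risk are
$$
f_t=\arg\min_{g\in\mathcal H_J}\Big\{\sum_{s=1}^{t-1}(g(x_s)-y_s)^2+\lambda\|g\|^2\Big\},\qquad
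\mathcal R_J=\frac1{n-m}\sum_{t=m+1}^nE\big(f_t(x_t)-f(x_t)\big)^2 .
$$
The sub-sampling is *sequential* if $J$ is an interval. For $J=\{1,\dots,m\}$, the forecasts in $\mathcal R_J$ use no future data.

### 2.3 Kernel return times

The error of reconstructing the window at time $t$ from the $m$ windows before it is
$$
\sigma_t^2(d,m,\lambda)=\min_{a\in\mathbb R^m}\Big\{\Big\|\Phi_t-\sum_{i=1}^ma_i\Phi_{t-i}\Big\|^2+\lambda|a|^2\Big\}\in[0,1]. \tag{2}
$$
It decreases in $m$ and increases in $\lambda$. For $0<\delta<1$, define the *kernel return time*
$$
T_d=\min\{m\ge1:\sigma_0^2(d,m,\lambda)\le\delta\}.
$$

To explain the name, take an integer-valued series and $k(z,z')=(1-|z-z'|)_+$. Distinct windows are then orthogonal, so $\sigma_0^2=\lambda/(\lambda+N)$, where $N$ counts the occurrences of $x_0$ among $x_{-1},\dots,x_{-m}$. For $\lambda=1$ and $\delta=1/2$, $T_d$ is the classical return time of the word $x_0$.

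### 2.4 Kernel entropy rate

The integral operator $L_d=E[\Phi_0\Phi_0^*]$ is positive and has trace one. Put $S_d=-\operatorname{tr}(L_d\log L_d)$. The partial traces of $L_{d+d'}$ are $L_d$ and $L_{d'}$, so subadditivity of von Neumann entropy gives $S_{d+d'}\le S_d+S_{d'}$. We define
$$
h=\lim_{d\to\infty}\frac{S_d}d=\inf_d\frac{S_d}d .
$$
For the i.i.d. series with the same marginal, $L_d=L_1^{\otimes d}$ and the rate is $S_1$. In the integer example above, $h$ is the Shannon entropy rate.

## 3 Theoretical Behaviors

### 3.1 Setup and assumptions

The first two assumptions are in force throughout. They imply $S_1<\infty$; see (8).

**Assumption 1.** $(X_t)$ is stationary and ergodic, and $E\log(1+|X_0|)<\infty$.

**Assumption 2.** $1-k(z,z')\le C_k|z-z'|^\alpha$ for some $C_k>0$ and $0<\alpha\le1$.

Assumption 2 holds for the Gaussian, Laplace, Matérn and Wendland kernels. The third assumption is used only in Theorem 4(i). It is the $\tau$-mixing condition of Dedecker and Prieur (2004), applied to windows. Let $W_1$ be the Wasserstein distance for the metric $\sum_i|z_i-z_i'|$.

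**Assumption 3.** There are $C_\tau,\gamma>0$ such that, for all $d,j\ge1$,
$$
E\,W_1\big(\operatorname{Law}(X_j,\dots,X_{j+d-1}\mid X_{\le0}),\rho_d\big)\le C_\tau\, d\,j^{-\gamma}.
$$

The order $\gamma$ may be arbitrarily small. Unless stated otherwise, limits are taken as $d\to\infty$ with the series and $k$ fixed. We write $\|\cdot\|_1$ for the trace norm.

### 3.2 Threshold analysis

**Theorem 1 (kernel recurrence).** *For each $R>0$ with $R\ne h$ there is $c_R>0$ such that, almost surely, the following holds for all large $d$.*

*(i) If $R>h$, then $\sigma_0^2(d,m,\lambda)\le e^{-c_Rd}$ for all $m\ge e^{dR}$ and $0<\lambda\le e^{c_Rd}$.*

*(ii) If $R<h$, then $\sigma_0^2(d,m,\lambda)\ge1-e^{-c_Rd}$ for all $m\le e^{dR}$ and $\lambda\ge e^{-c_Rd}$.*

*Consequently, for all $\lambda>0$ and $0<\delta<1$,*
$$
\frac1d\log T_d\longrightarrow h\qquad\text{almost surely.}
$$

In model (1), $\sigma_0^2(d,n,\nu^2)$ is the posterior variance of $f(x_0)$ given the inputs and $y_{-n},\dots,y_{-1}$. The posterior mean is the kernel ridge regression forecast. Theorem 1 therefore gives the longest memory that $n$ observations can support.

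**Corollary 2.** *Let $h>0$ and $d=d_n\to\infty$. Conditionally on the inputs, the mean squared error of the best forecast of $f(x_0)$ from the $n$ preceding observations tends almost surely to $0$ if $\limsup d_n/\log n<1/h$, and to $1$ if $\liminf d_n/\log n>1/h$.*

We next describe the spectrum. For $0<\delta<1$, let $\operatorname{rank}_\delta\mathbb K$ be the least $j$ with $\mu_1+\dots+\mu_j\ge(1-\delta)n$.

**Theorem 3 (effective rank).**

*(i) For every $\Delta>0$, almost surely, the component of $\Phi_0$ outside the eigenspaces of $L_d$ with eigenvalues in $[e^{-d(h+\Delta)},e^{-d(h-\Delta)}]$ tends to zero exponentially fast.*

*(ii) If $d^{-1}\log n\to R\in(0,\infty]$, then for every $0<\delta<1$,*
$$
\frac1d\log\operatorname{rank}_\delta\mathbb K\longrightarrow\min\{R,h\}\qquad\text{in probability.}
$$
*If $R<h$, then $E\|\mathbb K-I\|_1=o(n)$. If $R>h$, the expected number of eigenvalues of $\mathbb K$ above any fixed positive level is $o(n)$.*

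Consecutive centers attain this rank to exponential order.

**Theorem 4 (number of centers).** *Fix $\lambda>0$ and let $n/m\to\infty$.*

*(i) Suppose Assumption 3 holds and $\liminf d^{-1}\log m>h$. Then $E\mathcal E_J\to0$ and $\mathcal R_J\to0$, uniformly over intervals $J$ of length $m$.*

*(ii) Suppose $\limsup d^{-1}\log m<h$. Then $E\mathcal E_J\to1$ and $\liminf\mathcal R_J\ge1$ for every rule, possibly randomized, that selects $m$ centers from the inputs $x_1,\dots,x_n$ without using the outputs.*

In particular, neither leverage scores nor an exhaustive search over centers improves on the exponent of sequential sub-sampling. Our last theorem compares that exponent with the one for independent data. Let $H_{\rm KS}\in[0,\infty]$ be the Kolmogorov–Sinai entropy of the series.

**Theorem 5 (dependence helps).**

*(i) For every $r\ge1$,*
$$
h\le S_1-\frac1{2r}\|L_r-L_1^{\otimes r}\|_1^2 .
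$$
*If $k$ is translation invariant and its spectral measure has full support, then $h<S_1$ unless $(X_t)$ is i.i.d.*

*(ii) $h\le H_{\rm KS}$. For the Gaussian kernel, $h\to H_{\rm KS}$ as the bandwidth $b\to0$.*

These results concern a fixed base kernel and growing memory. They do not give rates in $n$ for fixed $d$. The statements about $\sigma^2$, $\mathbb K$ and $\mathcal E_J$ involve no outputs and apply equally to autoregression. The forecasting statements concern model (1), and particular targets may be learnable below the threshold.

## 4 Related Work

### 4.1 Kernel methods for dependent samples

Sun et al. (2021) combine the Nyström analysis of Rudi et al. (2015) with the inequality of Blanchard and Zadorozhnyi (2019). Later work, such as Ziemann and Tu (2022) and Kachaiev et al. (2026), gives conditions under which a dependent trajectory attains the rates of independent data. These results bound the cost of dependence. Theorems 3–5 identify a gain from it, with matching upper and lower exponents.

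Entropies of kernel operators were studied by Sanchez Giraldo et al. (2015) and Bach (2023). Xu et al. (2026) bound the normalized trace beyond rank $j$ by the entropy divided by $\log(j+1)$. That bound requires $\log j$ to be a large multiple of the entropy, so it does not locate the threshold.

### 4.2 Return times

For finite alphabets and exact matching, $d^{-1}\log T_d\to h$ is due to Wyner and Ziv (1989) in probability and to Ornstein and Weiss (1993) almost surely. We borrow from the proof of Kontoyiannis (1998) the use of the conditional probability of a word given the infinite past. Waiting times in an independent copy of the series need more than ergodicity (Shields, 1993), which parallels the role of Assumption 3.

Results on approximate matching, such as Yang and Kieffer (1998), ask for one past window close to the current one. Theorem 1 concerns linear combinations of exponentially many windows, and the two notions differ. Take the Gaussian kernel and an i.i.d. series with bounded density. A volume bound gives $P(K_d(x_0,x_{-i})\ge\delta)\le(C_\delta/d)^{pd/2}$ for every $i\ge1$. So reconstruction occurs long before any single similar window appears.

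### 4.3 Quantum sources

The family $(L_d)$ is a separable stationary quantum source. Gier and Crutchfield (2023) study entropy rates of such sources over finite alphabets. For finite-dimensional feature spaces, Theorem 3(i) in expectation, without a rate, follows from the quantum Shannon–McMillan theorem of Bjelaković et al. (2004). Their version of Breiman's theorem (2003) is formulated without trajectories. Johnson and Suhov (2001) study classical return times of occupation numbers in ideal quantum gases.

For independent windows with i.i.d. entries, the two sides of the rank threshold are essentially the packing and covering results of Hausladen et al. (1996) and Ahlswede and Winter (2002). Comparison with tensor powers of a block operator goes back to Hiai and Petz (1991). The entropy inequalities behind Theorem 5 are standard.

To our knowledge, the almost sure threshold along a single ergodic trajectory is new. Its lower bound must handle windows that overlap, and an exact past that may determine the present, as for the doubling map.

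## 5 Examples

### 5.1 A chain that is not strongly mixing

Consider $X_t=(X_{t-1}+\xi_t)/2$ with i.i.d. Bernoulli$(1/2)$ innovations, the second test series of Sun et al. (2021). Its marginal is uniform on $[0,1]$. Coupling two copies through the same innovations verifies Assumption 3. Theorem 5 gives $h\le\log2$ for every kernel.

For i.i.d. uniform data and the Gaussian kernel, $S_1\ge-\log\operatorname{tr}L_1^2\ge-\log(b\sqrt\pi)$. Thus, at bandwidth $b=0.1$, a block of $2.01^d$ consecutive centers suffices for the chain. For independent data with the same marginal, every choice of $5.6^d$ centers fails.

### 5.2 Gaussian series

**Proposition 6.** *Let $(X_t)$ be a real Gaussian series with $\operatorname{Cov}(X_0,X_j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\omega}F(\omega)\,d\omega$, where $F$ is bounded. For the Gaussian kernel of bandwidth $b$,*
$$
h=\frac1{2\pi}\int_{-\pi}^\pi \psi\Big(\frac{\sqrt{1+4F(\omega)/b^2}-1}2\Big)d\omega,\qquad \psi(s)=(s+1)\log(s+1)-s\log s .
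$$

The exponent can thus be read from the power spectrum. The function $\psi$ is the entropy of a thermal oscillator, familiar from quantum Gaussian channels (Holevo et al., 1999).

## 6 Proofs

We first quantize the series. We then determine which subspaces can capture the current window, prove the recurrence theorem, and deduce the remaining results.

For a positive compact operator $A$, expressions such as $\langle v,A^{-\theta}v\rangle$ are spectral integrals, with $0^{-\theta}=-\log0=\infty$. We use four standard facts; see Ohya and Petz (1993) for the first two.

- **Löwner's inequality.** If $A\ge B\ge0$ and $0<\theta\le1$, then $\langle v,A^{-\theta}v\rangle\le\langle v,B^{-\theta}v\rangle$. The same holds for $-\log$.
- **Klein's inequality.** If $M\ge0$ and $\operatorname{tr}M\le1$, then $S_d\le E\langle\Phi_0,(-\log M)\Phi_0\rangle$.
- **Ky Fan's principle.** The sum of the $j$ largest eigenvalues of $A$ is the maximum of $\operatorname{tr}(PA)$ over projections of rank at most $j$.
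- **Cholesky identities** (see Seeger et al., 2008; Zhdanov and Kalnishkan, 2013). Let $v_1,\dots,v_n$ have norm at most one and Gram matrix $\mathbb G$. Let $w_t=\min_a\{\|v_t-\sum_{s<t}a_sv_s\|^2+\lambda|a|^2\}\le1$, and let $\hat y_t$ be the ridge prediction of $y_t$ from $(v_s,y_s)_{s<t}$. Then
$$
\log\det(I+\mathbb G/\lambda)=\sum_t\log\Big(1+\frac{w_t}\lambda\Big)\ge\sum_t\frac{w_t}{\lambda+w_t}, \tag{3}
$$
$$
y^T(\mathbb G+\lambda I)^{-1}y=\sum_t\frac{(y_t-\hat y_t)^2}{\lambda+w_t}. \tag{4}
$$

Throughout, $\epsilon\in(0,1)$ is a parameter chosen in each proof. Constants may depend on it but not on $d$.

### 6.1 Quantization

**Lemma 7.** *There are $\eta>0$, $\theta_0\in(0,1]$ and positive operators $A_a$, indexed by the cubes $a$ of the grid $\eta\mathbb Z^p+[0,\eta)^p$, such that*
$$
\operatorname{tr}A_a\le e^\epsilon,\qquad\langle\phi(z),A_a^{-\theta_0}\phi(z)\rangle\le e^{\theta_0\epsilon/2}\quad(z\in a).
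$$

*Proof.* Let $[z]_j$ be the lower corner of the dyadic subcube of side $\eta2^{-j}$ containing $z$. Assumption 2 gives
$$
\|\phi(z)-\phi([z]_j)\|^2\le\kappa2^{-\alpha j},\qquad\kappa=2C_k(\eta\sqrt p)^\alpha. \tag{5}
$$
Let $E_j$ project onto $\operatorname{span}\{\phi([z]_j):z\in a\}$, and put $E_{-1}=0$. These projections increase, and $\operatorname{rank}E_j\le2^{pj}$. Set
$$
\beta=2^p(1+1/\epsilon),\qquad A_a=\sum_{j\ge0}\beta^{-j}(E_j-E_{j-1}).
$$
Then $\operatorname{tr}A_a\le\sum_j(2^p/\beta)^j=1+\epsilon$. Define $\theta_0$ by $\beta^{\theta_0}=2^{\alpha/2}$. By (5), $E_j\phi(z)\to\phi(z)$ and
$$
\langle\phi(z),A_a^{-\theta_0}\phi(z)\rangle\le1+\kappa\sum_{j\ge1}2^{\alpha j/2}\,2^{-\alpha(j-1)} .
$$
Since $\theta_0$ does not depend on $\eta$, this is at most $e^{\theta_0\epsilon/2}$ for small $\eta$. ∎

For a word $u=(a_1,\dots,a_d)$ of cubes, put $A_u=\bigotimes_iA_{a_i}$. Let $P_u$ be its spectral projection for $[e^{-\epsilon d},\infty)$. Lemma 7 and Markov's inequality for the spectral measure give, for every $x\in a_1\times\dots\times a_d$,
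$$
\operatorname{rank}P_u\le e^{2\epsilon d},\qquad P_u\le e^{\epsilon d}A_u,\qquad\|(I-P_u)\Phi(x)\|^2\le e^{-\theta_0\epsilon d/2}. \tag{6}
$$

Let $U_t$ be the cube containing $X_t$, and put $u_t=(U_{t-d+1},\dots,U_t)$. The logarithmic moment implies that the Shannon entropy $H(U_0)$ is finite. Let $\bar H$ be the entropy rate of $(U_t)$, and let $\pi(u)$ be the probability of the word $u$. For $r\ge1$ define
$$
M_r=\frac12\Big(L_r+e^{-\epsilon r}\sum_{|u|=r}\pi(u)A_u\Big),\qquad\text{so that}\quad\operatorname{tr}M_r\le1 .
$$
Let $\Phi$ and $u$ be the feature vector and the word of a random window of length $r$. Since $M_r\ge\frac12e^{-\epsilon r}\pi(u)A_u$, Jensen's and Löwner's inequalities give
$$
0\le\langle\Phi,(-\log M_r)\Phi\rangle\le\theta_0^{-1}\log\langle\Phi,M_r^{-\theta_0}\Phi\rangle\le\log2+\tfrac32\epsilon r-\log\pi(u). \tag{7}
$$
The right side is integrable. Klein's inequality and $M_r\ge L_r/2$ now yield
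$$
S_r\le E\langle\Phi,(-\log M_r)\Phi\rangle\le\log2+\min\big\{S_r,\ H(U_1,\dots,U_r)+\tfrac32\epsilon r\big\}. \tag{8}
$$

Fix $\ell$ with $S_\ell+\log2\le\ell(h+\epsilon/2)$ and $H(U_1,\dots,U_\ell)\le\ell(\bar H+\epsilon/2)$. Since $S_\ell\ge\ell h$, we also have $2\le e^{\epsilon\ell/2}$. For $0<\theta\le\theta_0$ put
$$
F_r^+=\theta^{-1}\log\langle\Phi,M_r^{-\theta}\Phi\rangle,\qquad F_r^-=\theta^{-1}\log\langle\Phi,M_r^{\theta}\Phi\rangle-\log\pi(u).
$$
By Jensen's inequality, both logarithmic moment terms are bounded in absolute value by the right side of (7). As $\theta\downarrow0$ they converge to $\pm\langle\Phi,(-\log M_r)\Phi\rangle$. By dominated convergence and (8), we can fix $\theta$ such that
$$
EF_\ell^+<\ell(h+\epsilon),\qquad EF_\ell^-<\ell(\bar H-h+\epsilon). \tag{9}
$$
From now on, $c=\theta\epsilon/2$.

For $j=0,\dots,\ell-1$, parse $\{-d+1,\dots,0\}$ into its intervals of length $\ell$ with right endpoint congruent to $j$ modulo $\ell$, together with fewer than $2\ell$ remaining singletons. Let $M^{(j)}$ be the corresponding tensor product of copies of $M_\ell$ and $M_1$. Let $\pi_j(u)$ be the product of the probabilities of the pieces of $u$. Then $\operatorname{tr}M^{(j)}\le1$ and, for large $d$,
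$$
\sum_{|u|=d}\pi_j(u)A_u\le2^{d/\ell+2\ell}e^{\epsilon d}M^{(j)}\le e^{2\epsilon d}M^{(j)}. \tag{10}
$$

Let $G_d$ be the event that the following three conditions hold.

- **(G1)** For some $j$, $\langle\Phi_0,(M^{(j)})^{-\theta}\Phi_0\rangle\le e^{\theta d(h+\epsilon)}$.
- **(G2)** For some $j$, $\pi_j(u_0)>e^{-d^2}$ and $\langle\Phi_0,(M^{(j)})^{\theta}\Phi_0\rangle\le\big(\pi_j(u_0)e^{d(\bar H-h+\epsilon)}\big)^\theta$.
- **(G3)** The conditional probability of the observed word $u_0$ given $U_{\le-d}$ is at most $e^{-d(\bar H-\epsilon)}$.

We write $G_d(t)$ for this event shifted to time $t$.

**Lemma 8.** *Almost surely, $G_d$ holds for all large $d$.*

*Proof.* Each subinterval of length $\ell$ belongs to exactly one parsing. By the ergodic theorem, the sum of $F_\ell^\pm$ over the intervals of a parsing, averaged over $j$, equals $(d/\ell)EF_\ell^\pm+o(d)$ almost surely. For each sign, some parsing does at least as well as the average.

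The singletons lie within distance $\ell$ of the two ends. They contribute $o(d)$ almost surely because $F_1^\pm$ is integrable. The quadratic forms factor over the pieces, so (9) gives (G1) and the second inequality of (G2). The same averaging gives $-\sum_j\log\pi_j(u_0)=O(d)$, which proves the first inequality of (G2) for every $j$.

Finally, minus the logarithm of the probability in (G3) is $-\sum_{t=-d+1}^0\log P(U_t\mid U_{<t})$. By the ergodic theorem it equals $d\bar H+o(d)$. ∎

### 6.2 Subspaces that capture the current window

Let $\Pi$ project onto the sum, over $j$, of the spectral subspaces of $M^{(j)}$ for $[e^{-d(h+2\epsilon)},\infty)$. It is deterministic, and (G1) gives
$$
D:=\operatorname{rank}\Pi\le\ell e^{d(h+2\epsilon)},\qquad\|(I-\Pi)\Phi_t\|^2\le e^{-2cd}\quad\text{on }G_d(t). \tag{11}
$$
In particular, $\delta_d:=E\|(I-\Pi)\Phi_0\|^2\to0$.

The next lemma is the converse. It allows the subspace to depend on the whole quantized past and on arbitrary side information. We write $\mathsf I$ for conditional mutual information, and $E[Z;G]$ for $E[Z1_G]$.

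**Lemma 9.** *Let $d$ be large. Let $\Xi$ be any countably valued random variable. Let $\Gamma$ be a projection of rank at most $e^{d(h-9\epsilon)}$ that is a measurable function of $(U_{\le t-d},\Xi)$. Then*
$$
E\big[\|\Gamma\Phi_t\|^2;G_d(t)\big]\le11e^{-cd}+\mathsf I(u_t;\Xi\mid U_{\le t-d}).
$$

*Proof.* We may take $t=0$.

*Step 1: a fixed projection captures few words.* For $0\le j<\ell$ and $0\le i<d^2$, put
$$
\mathcal U_{j,i}=\{u:e^{-i-1}<\pi_j(u)\le e^{-i}\}.
$$
Let $Q=Q_{j,i}$ be the spectral projection of $M^{(j)}$ for $[0,e^{-i+d(\bar H-h+2\epsilon)}]$. By (6) and (10),
$$
\sum_{u\in\mathcal U_{j,i}}\operatorname{tr}(\Gamma QP_uQ)\le e^{i+1+3\epsilon d}\operatorname{tr}(\Gamma QM^{(j)}Q)\le e^{1+d(\bar H-4\epsilon)}.
$$
Let $B(\Gamma)$ be the set of words $u$ such that, for some $(j,i)$, we have $u\in\mathcal U_{j,i}$ and $\operatorname{tr}(\Gamma QP_uQ)>e^{-\epsilon d}$. For large $d$, uniformly in $\Gamma$,
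$$
|B(\Gamma)|\le\ell d^2e^{1+d(\bar H-3\epsilon)}\le e^{d(\bar H-2\epsilon)}. \tag{12}
$$

Suppose $G_d$ holds and $u_0\notin B(\Gamma)$. Take $j$ from (G2), and $i$ with $u_0\in\mathcal U_{j,i}$. Markov's inequality and (G2) give $\|(I-Q)\Phi_0\|^2\le e^{-\theta\epsilon d}$. Hence
$$
\|\Gamma\Phi_0\|\le\|(I-Q)\Phi_0\|+\|(I-P_{u_0})\Phi_0\|+\|\Gamma QP_{u_0}\|_{\rm HS}\le3e^{-cd/2}.
$$

*Step 2: these words are unlikely.* Let $\mathcal B$ be the event that $u_0\in B(\Gamma)$ and (G3) holds. Let $P'$ be the law under which $u_0$ and $\Xi$ are conditionally independent given $U_{\le-d}$, with their original conditional laws. By (12), $P'(\mathcal B)\le e^{-\epsilon d}$.

The relative entropy of the true joint law with respect to $P'$ is $\mathsf I(u_0;\Xi\mid U_{\le-d})$. The Donsker–Varadhan inequality, applied to $1_{\mathcal B}$, gives
$$
P(\mathcal B)\le\mathsf I(u_0;\Xi\mid U_{\le-d})+\log\big(1+(e-1)P'(\mathcal B)\big)\le\mathsf I(u_0;\Xi\mid U_{\le-d})+2e^{-\epsilon d}.
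$$
By Step 1, the expectation in the lemma is at most $9e^{-cd}+P(\mathcal B)$. ∎

Lemma 9 does not directly cover the windows that overlap the current one. We treat them by applying it at every length.

**Lemma 10.** *If $h>11\epsilon$, there is $c_1>0$ such that, almost surely for all large $d$,*
$$
\sum_{i=1}^{d-1}\langle\Phi_0,\Phi_{-i}\rangle^2\le e^{-c_1d}. \tag{13}
$$

*Proof.* Apply Lemma 9 with $\Xi$ constant and $\Gamma=P_{u_{-d}}$. Together with (6), it gives $E[\langle\Phi_0,\Phi_{-d}\rangle^2;G_d]\le24e^{-cd}$.

Put $g_{t,i}=-\log k(X_t,X_{t-i})^2\in[0,\infty]$. By Markov's inequality, Borel–Cantelli and Lemma 8, there is an almost surely finite $i_0$ with
$$
\sum_{t=-i+1}^0g_{t,i}\ge ci/2\qquad\text{for all }i\ge i_0. \tag{14}
$$
Choose a deterministic $i_1$ with $P(i_0\le i_1)>1/2$. It suffices to bound
$$
\Sigma_i:=\sum_{t=-d+1}^0g_{t,i}=-\log\langle\Phi_0,\Phi_{-i}\rangle^2
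$$
below by a deterministic positive multiple of $d$, uniformly in $1\le i<d$.

*Case $d/2<i<d$.* Once $d\ge2i_0$, (14) gives $\Sigma_i\ge cd/4$.

*Case $i_1\le i\le d/2$.* By the ergodic theorem, for large $d$ the event $\{i_0\le i_1\}$, shifted to time $s$, holds for at least $d/4$ integers $s\in[-d/2,0]$. Each such $s$ gives $\sum_{t=s-i+1}^sg_{t,i}\ge ci/2$. These intervals lie in the window and cover each $t$ at most $i$ times. Hence $\Sigma_i\ge cd/8$.

*Case $i<i_1$.* If $g_{0,i}=0$ almost surely, then $\phi(X_t)=\pm\phi(X_{t-i})$ for all $t$. This contradicts (14) at large multiples of $i$. So $E\min\{g_{0,i},1\}>0$, and the ergodic theorem applies to each of these finitely many $i$. ∎

### 6.3 Recurrence analysis

By monotonicity of (2), it suffices in each part to treat $m=\lceil e^{dR}\rceil$ and one value of $\lambda$.

**Proof of Theorem 1(i).** Choose $\epsilon$ with $h+4\epsilon\le R$, and take $\lambda=e^{\epsilon d}$. Put $v_t=\Phi_t1_{G_d(t)}$ for $1\le t\le m$, with Gram matrix $\mathbb G$. On $G_d(t)$ we have $\sigma_t^2\le w_t$.

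The nonzero eigenvalues of $\mathbb G$ are those of $\sum_tv_tv_t^*$. By (11) and Ky Fan's principle, those after the first $D$ sum to at most $me^{-2cd}$. Thus (3) gives
$$
\frac1{1+\lambda}\sum_{t=1}^m\sigma_t^21_{G_d(t)}\le\log\det(I+\mathbb G/\lambda)\le D\log(1+m)+\frac{me^{-2cd}}\lambda .
$$
By stationarity,
$$
E[\sigma_0^2;G_d]\le\frac{2\lambda D\log(1+m)}m+2e^{-2cd}=O(de^{-\epsilon d})+2e^{-2cd}.
$$
Markov's inequality, Borel–Cantelli and Lemma 8 give the claim. ∎

**Proof of Theorem 1(ii).** Choose $\epsilon$ with $R+12\epsilon<h$, and let $\lambda\le1$.

By (6), each past window is close to a subspace determined by its word. But there are exponentially many residuals, and they depend on the exact values of the series. We remove their joint effect by revealing a sparse random sample of them. Averaged over time, this sample carries little information about the current word.

*Step 1: a dual bound.* Let $\Gamma$ be any projection and put $v=(I-\Gamma)\Phi_t$. Use $\|y\|^2\ge2\langle v,y\rangle-\|v\|^2$ in (2), and minimize over $a$. This gives
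$$
1-\sigma_t^2\le\|\Gamma\Phi_t\|^2+\frac1\lambda\sum_{s=t-m}^{t-1}\langle v,\Phi_s\rangle^2. \tag{15}
$$

*Step 2: the side information.* Let $\tilde x_s$ be $x_s$ with each entry $z$ replaced by $[z]_{j_d}$. By (5), we can take $j_d=O(d)$ such that
$$
m\|\Phi_s-\Phi(\tilde x_s)\|^2\le md^2\kappa2^{-\alpha j_d}\le e^{-cd}. \tag{16}
$$
The word of $\tilde x_s$ is $u_s$. So $e_s=(I-P_{u_s})\Phi(\tilde x_s)$ is a function of $\tilde x_s$, and $\|e_s\|^2\le e^{-cd}$ by (6).

Put $N=\lceil me^{-cd/2}\rceil$ and $\mathcal T=\{1-m,\dots,m\}$. Independently of the series and of each other, draw $s_1,\dots,s_N$ uniformly from $\mathcal T$ and $q$ uniformly from $\{0,\dots,N-1\}$. Set $\Xi=(q,\tilde x_{s_1},\dots,\tilde x_{s_{N-1}})$. Each $\tilde x_{s_r}$ has the law of $\tilde x_0$, so
$$
H(\Xi)\le\log N+(N-1)d\big(H(U_0)+pj_d\log2\big)=O(d^2me^{-cd/2}).
$$
The chain rule gives $\mathsf I(u_t;\Xi\mid U_{\le t-d})=\sum_{s=t-d+1}^t\mathsf I(U_s;\Xi\mid U_{<s})$. Each $s$ occurs for at most $d$ values of $t$. A second use of the chain rule therefore yields
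$$
\frac1m\sum_{t=1}^m\mathsf I(u_t;\Xi\mid U_{\le t-d})\le\frac{dH(\Xi)}m=O(d^3e^{-cd/2}). \tag{17}
$$

*Step 3: the projections.* For $1\le t\le m$ and $0\le r\le N$, let $\Gamma_{t,r}$ project onto
$$
\sum_{s=t-m}^{t-d}\operatorname{range}P_{u_s}+\operatorname{span}\{e_{s_1},\dots,e_{s_r}\},
$$
and put $v_{t,r}=(I-\Gamma_{t,r})\Phi_t$. The projection $\Gamma_{t,q}$ is a function of $(U_{\le t-d},\Xi)$. For large $d$, its rank is at most $2me^{2\epsilon d}\le e^{d(h-9\epsilon)}$. Lemma 9 and (17) give
$$
\frac1m\sum_{t=1}^mE\big[\|\Gamma_{t,q}\Phi_t\|^2;G_d(t)\big]=O(d^3e^{-cd/2}). \tag{18}
$$

*Step 4: the unrevealed residuals.* Since $\|e_s\|^2\le e^{-cd}$, adding one vector to the subspace gives
$$
\|v_{t,r}\|^2-\|v_{t,r+1}\|^2\ge e^{cd}\langle v_{t,r},e_{s_{r+1}}\rangle^2 .
$$
The left sides sum over $r<N$ to at most $1$. The index $s_{r+1}$ is uniform on $\mathcal T$ and independent of the series and of $s_1,\dots,s_r$. Taking expectations and averaging over $r$, we obtain
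$$
E\sum_{s\in\mathcal T}\langle v_{t,q},e_s\rangle^2\le\frac{2me^{-cd}}N\le2e^{-cd/2}. \tag{19}
$$

*Step 5: conclusion.* Let $G_d'$ be the intersection of $G_d$ with the event (13). Apply (15) with $\Gamma=\Gamma_{t,q}$ and $v=v_{t,q}$. For $t-m\le s\le t-d$, the vector $v$ is orthogonal to the range of $P_{u_s}$, so
$$
\langle v,\Phi_s\rangle^2\le2\langle v,e_s\rangle^2+2\|\Phi_s-\Phi(\tilde x_s)\|^2 .
$$
For $t-d<s<t$ we use $\langle v,\Phi_s\rangle^2\le2\langle\Phi_t,\Phi_s\rangle^2+2\|\Gamma\Phi_t\|^2$. With (13) and (16), it follows that on $G_d'(t)$,
$$
\lambda(1-\sigma_t^2)\le(2d+1)\|\Gamma_{t,q}\Phi_t\|^2+2\sum_{s\in\mathcal T}\langle v_{t,q},e_s\rangle^2+2e^{-cd}+2e^{-c_1d}.
$$
By stationarity, $E[1-\sigma_t^2;G_d'(t)]$ does not depend on $t$. Average over $1\le t\le m$ and use (18) and (19). For some $c_2>0$ and all large $d$,
$$
\lambda E[1-\sigma_0^2;G_d']\le e^{-3c_2d}.
$$
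Taking $\lambda=e^{-c_2d}$ gives $P(G_d',\,1-\sigma_0^2>e^{-c_2d})\le e^{-c_2d}$. Borel–Cantelli and Lemmas 8 and 10 prove (ii).

The limit for $T_d$ follows from (i) and (ii). When $h=0$, its lower bound is simply $T_d\ge1$. ∎

### 6.4 Spectral analysis

**Lemma 11.** *(a) If $\limsup d^{-1}\log n<h$, then $E\|\mathbb K-I\|_1=o(n)$.*

*(b) If $\limsup d^{-1}\log m<h$ and $n/m\to\infty$, then $E\sum_{i\le m}\mu_i=o(n)$.*

*Proof.* (a) Use (3) with $v_t=\Phi_t$ and $\lambda=1$. Since $\sigma_t^2(d,n,1)\le w_t\le1$, Theorem 1(ii) gives $n^{-1}E\log\det(I+\mathbb K)\to\log2$.

Put $\chi(\mu)=\log2+(\mu-1)/2-\log(1+\mu)$. Since $\sum_i\mu_i=n$, we get $E\sum_i\chi(\mu_i)=o(n)$. Taylor's formula gives $\chi(\mu)\ge(1-\mu)_+^2/8$ for $\mu\ge0$. Hence
$$
\|\mathbb K-I\|_1=2\sum_i(1-\mu_i)_+\le2\Big(8n\sum_i\chi(\mu_i)\Big)^{1/2},
$$
which has expectation $o(n)$.

(b) Choose $R'$ with $\limsup d^{-1}\log m<R'<h$, and put $n'=\lceil\min\{\sqrt{mn},e^{dR'}\}\rceil$. Then $m=o(n')$ and $n'=o(n)$. Split $\sum_{t\le n}\Phi_t\Phi_t^*$ into blocks of length $n'$ and a remainder of trace at most $n'$. By (a), the $m$ largest eigenvalues of each block have expected sum at most $m+o(n')=o(n')$. This sum is subadditive by Ky Fan's principle, and the claim follows. ∎

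**Proof of Theorem 3.** (i) Choose $\epsilon\le\Delta/9$. The spectral projection of $L_d$ for $(e^{-d(h-\Delta)},\infty)$ has rank at most $e^{d(h-9\epsilon)}$. Lemma 9, with $\Xi$ constant, applies to it.

Let $Q$ be the spectral projection for $[0,e^{-d(h+\Delta)})$. Then
$$
\|Q\Phi_0\|^2=\langle Q\Phi_0,\Phi_0\rangle\le\|\Pi Q\Phi_0\|+\|(I-\Pi)\Phi_0\|,
$$
and $E\|\Pi Q\Phi_0\|^2=\operatorname{tr}(\Pi QL_dQ)\le\ell e^{-d(\Delta-2\epsilon)}$. In both cases, (11), Lemma 8, Markov's inequality and Borel–Cantelli finish the proof.

(ii) By Ky Fan's principle, $E\sum_{i>D}\mu_i\le n\delta_d=o(n)$. Hence $\operatorname{rank}_\delta\mathbb K\le\min\{n,D\}$ with probability tending to one. Letting $\epsilon\downarrow0$ gives the upper bound. The lower bound is Lemma 11(b) with $m=\lceil e^{dR'}\rceil$ and $0<R'<\min\{R,h\}$; it is trivial if $h=0$.

The statement for $R<h$ is Lemma 11(a). If $R>h+2\epsilon$, the expected number of eigenvalues above a level $a>0$ is at most $D+n\delta_d/a=o(n)$. ∎

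### 6.5 Error analysis

**Proof of Theorem 4.** *Step 1: the matrix error in (i).* For windows $x,x'$, Assumption 2 gives
$$
\|\Phi(x)\Phi(x)^*-\Phi(x')\Phi(x')^*\|_1=2\sqrt{1-K_d(x,x')^2}\le\Big(8C_k\sum_i|z_i-z_i'|^\alpha\Big)^{1/2}.
$$
Put $j=\lceil d^{2/(\alpha\gamma)}\rceil$, $g=j+d-1$ and $C_t=E[\Phi_t\Phi_t^*\mid X_{\le t-g}]$. Assumption 3 and Jensen's inequality yield
$$
\beta_d:=E\|C_t-L_d\|_1\le\big(8C_kd(C_\tau j^{-\gamma})^\alpha\big)^{1/2}\to0 .
$$
The operators $Z_t=\Phi_t\Phi_t^*-C_t$ satisfy $E\|Z_t\|_{\rm HS}^2\le1$, and $E\langle Z_s,Z_t\rangle_{\rm HS}=0$ when $|s-t|\ge g$.

For an interval $J'$ put $\hat L_{J'}=|J'|^{-1}\sum_{t\in J'}\Phi_t\Phi_t^*$. We have
$$
\|\Phi_t\Phi_t^*-\Pi\Phi_t\Phi_t^*\Pi\|_1\le2\|(I-\Pi)\Phi_t\|,\qquad\|\Pi Z\Pi\|_1\le\sqrt D\,\|Z\|_{\rm HS}.
$$
Therefore
$$
E\|\hat L_{J'}-L_d\|_1\le4\sqrt{\delta_d}+\sqrt{2gD/|J'|}+\beta_d .
$$
For small $\epsilon$ this tends to zero, uniformly over intervals with $|J'|\ge m$. Since $(I-P_J)\hat L_J=0$, we have $\mathcal E_J\le\|\hat L_{\{1,\dots,n\}}-\hat L_J\|_1$. Thus $E\mathcal E_J\to0$.

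*Step 2: the matrix error in (ii).* For every $J$, Ky Fan's principle gives $n\mathcal E_J\ge\sum_{i>m}\mu_i$. Lemma 11(b) gives $E\mathcal E_J\to1$.

*Step 3: the forecasting risk.* Condition on the inputs and on $J$. Let $r_t$ be the conditional expectation of $(f_t(x_t)-f(x_t))^2$. Apply (4) with $v_t=P_J\Phi_t$. The vector $y$ has covariance $\mathbb K+\nu^2I$, and $\varepsilon_t$ is independent of $f$ and $f_t$. Hence
$$
\sum_{t=1}^n\frac{\lambda(\nu^2+r_t)}{\lambda+w_t}=\lambda\operatorname{tr}\big[(\mathbb K_J+\lambda I)^{-1}(\mathbb K+\nu^2I)\big]. \tag{20}
$$

Since $\mathbb K_J\le\mathbb K$ and $\operatorname{rank}\mathbb K_J\le m$, the right side is at most $\lambda m+n\mathcal E_J+n\nu^2$. By (3), $\sum_tw_t/(\lambda+w_t)\le m\log(1+n/(\lambda m))$. Consequently
$$
\sum_{t=1}^nr_t\le\Big(1+\frac1\lambda\Big)\Big[n\mathcal E_J+\lambda m+\nu^2m\log\Big(1+\frac n{\lambda m}\Big)\Big].
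$$
With Step 1 and $n/m\to\infty$, this proves (i).

For (ii), $\lambda(\mathbb K_J+\lambda I)^{-1}$ dominates the projection onto $\ker\mathbb K_J$, which has codimension at most $m$. So the right side of (20) is at least $\sum_{i>m}\mu_i+(n-m)\nu^2$. By (4) for the first $m$ observations, the first $m$ terms on the left sum to at most $m(1+\nu^2)$. Hence
$$
\sum_{t>m}r_t\ge\sum_{i>m}\mu_i-m(1+\nu^2),
$$
and Lemma 11(b) gives $\liminf\mathcal R_J\ge1$. ∎

### 6.6 Entropy estimates

**Proof of Theorem 5.** (i) The quantum relative entropy of $L_r$ with respect to $L_1^{\otimes r}$ equals $rS_1-S_r$. By the quantum Pinsker inequality (Ohya and Petz, 1993), it is at least $\frac12\|L_r-L_1^{\otimes r}\|_1^2$. Now use $h\le S_r/r$.

If $h=S_1$, then for every $r$ the signed measure $\varsigma=\rho_r-\rho_1^{\otimes r}$ satisfies
$$
0=\|L_r-L_1^{\otimes r}\|_{\rm HS}^2=\iint K_r(x,x')^2\,d\varsigma(x)\,d\varsigma(x')=\int|\hat\varsigma|^2\,d(\Lambda*\Lambda)^{\otimes r},
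$$
where $\Lambda$ is the spectral measure of $k$. The last measure has full support and $\hat\varsigma$ is continuous. Thus $\varsigma=0$ for every $r$, and the series is i.i.d.

(ii) By (8), $h\le\bar H+3\epsilon/2\le H_{\rm KS}+3\epsilon/2$ for every $\epsilon$.

For the converse we use Holevo's bound, in the infinite-dimensional form of Yuen and Ozawa (1993): if a density operator is a mixture of states indexed by $Z$, and $\hat Z$ is the outcome of a measurement, then $\mathsf I(Z;\hat Z)$ is at most the entropy of the mixture.

For the Gaussian kernel, realize $\phi(z)$ in $L^2(\mathbb R^p)$ as the square root of the $N(z,b^2I/4)$ density. Let $\zeta$ be a finite partition of $\mathbb R^p$ with $\rho_1$-null boundaries, and put $Z_t=\zeta(X_t)$. Measure each tensor factor with the indicators of the cells of $\zeta$. The outcomes are distributed as $\hat Z_t=\zeta(X_t+b\xi_t/2)$, with independent standard normal $\xi_t$. Hence
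$$
S_d\ge\mathsf I(Z_1,\dots,Z_d;\hat Z_1,\dots,\hat Z_d)\ge H(Z_1,\dots,Z_d)-dH(Z_1\mid\hat Z_1).
$$
As $b\to0$ we have $P(Z_1\ne\hat Z_1)\to0$, so $H(Z_1\mid\hat Z_1)\to0$ by Fano's inequality. Thus $\liminf_{b\to0}h$ is at least the entropy rate of $(Z_t)$. An increasing sequence of such partitions generates the Borel $\sigma$-field, so the supremum of these rates is $H_{\rm KS}$. ∎

**Proof of Proposition 6.** The Gaussian kernel is invariant under rotations and translations. So $L_d$ is unitarily equivalent to the tensor product of the one-dimensional operators for the laws $N(0,\tau_i)$, where $\tau_1,\dots,\tau_d$ are the eigenvalues of the Toeplitz covariance matrix.

For $N(0,\tau)$, the eigenvalues are $s^j/(1+s)^{j+1}$ for $j\ge0$, where $s=(\sqrt{1+4\tau/b^2}-1)/2$ (Rasmussen and Williams, 2006, Section 4.3.1). Their entropy is $\psi(s)$. Entropy is additive over tensor products. Szegő's theorem states that $d^{-1}\sum_i\varphi(\tau_i)\to\frac1{2\pi}\int_{-\pi}^\pi\varphi(F(\omega))\,d\omega$ for continuous $\varphi$, which gives the formula. ∎
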